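# The Unavoidable Bias of Bellman Estimators that Serve Two Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a value estimator can be if it solves the Bellman equation of a learned transition model that is reused for different rewards and discounts. Suppose that $n$ paths of a Markov Reward Process (MRP) are observed, that returns lie in $[0,1]$ and that $d$ branching states lie on cycles. Let the discount range over $[\gamma_-,\gamma_+]$ with $\gamma_-\ge 1/2$, and put $\Delta=(\gamma_+-\gamma_-)/(1-\gamma_-)$. Over all ways of learning the model, the smallest worst-case bias is of order $\Delta\min\{1,d/n\}$. The smallest worst-case root mean squared error is of order $n^{-1/2}+\Delta\min\{1,d/n\}$, whereas Monte Carlo estimation achieves $n^{-1/2}$ for every $d$. The lower bound uses only two discounts. It also holds for ensembles of models, and hence for Bayesian posterior means. A model built from the optimal unbiased value estimator attains it. For long horizons, hidden memory does not remove the effect: with $k$ hidden states per observed state the bias is still at least of order $(\Delta/k)\min\{1,d/(kn)\}$.

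**Keywords:** Bellman Estimator · Optimal Unbiased Value Estimator · Minimax Lower Bound · Hidden State Models

## 1 Introduction

A main attraction of learning a transition model is that it can be reused. Once the model is estimated, the value of any reward under any discount follows from a Bellman equation. The same questions can be answered without a model, by storing the observed paths and averaging their returns. This is *Monte Carlo estimation (MC)*. We ask how much accuracy must be lost when the paths are replaced by a model.

The question goes back to Grünewälder and Obermayer (2009). They derive the *Minimum Variance Unbiased estimator (MVU)* and contrast unbiased estimators with *Bellman estimators*, which return the value function of an estimated MRP. They identify two causes of bias. The first is that a state may not be visited, and this effect decays exponentially in the number of paths. The second is the discount. For a single path of an MRP with one loop, they show that no discount-independent parameter estimate gives unbiased values for all discounts (their Section 3.1.2). This does not say how large the bias must be, or whether it matters for the risk. They also suggest, without proof, that the *Maximum Likelihood estimator (ML)*, which equals tabular LSTD, is the best Bellman estimator.

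Most quantitative work concerns ML itself. Mannor et al. (2007) approximate its bias and variance. Pananjady and Wainwright (2019) and Ren et al. (2021) prove finite sample bounds, under a generative model and under a coverage assumption respectively. Cheikhi and Russo (2023) compute its asymptotic advantage over MC. Zurek and Chen (2024) give a hard instance for planning in the empirical model. A negative result for the empirical model leaves open that smoothing, bias correction or a prior would repair it. A minimax bound over all estimators cannot settle this either, because it also applies to MC.

In this paper we prove a lower bound for the whole class of reusable models (Section 3.1), and we construct a model that attains it up to a constant factor (Section 3.2). The lower bound holds for every sample size. With as many states as paths and a fixed pair of discounts, *every* reusable model has a worst-case error bounded away from zero, while the error of MC tends to zero. We then extend the lower bound to models with hidden states (Section 3.3). To our knowledge, these are the first risk lower bounds that separate these classes from MC.

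The closest result in spirit comes from another field. Han (2021) shows that a single estimate of a discrete distribution cannot be optimal for all Lipschitz functionals at once. As he does, we let the test functional depend on the unknown parameter. The obstruction here is different: it is the curvature of the relation between the values at two discounts.

The results are collected in a table in Section 3.4. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Estimation with Learned Models

### 2.1 Markov Reward Processes

An MRP has a finite graph of connections, a starting state $s$, and a transition matrix $\mathbf P$ that is positive exactly on the connections. With probability one a path $(\pi_0,\pi_1,\dots)$ ends in a terminal state. Each connection carries a deterministic reward $R_{ij}\ge0$.

For a discount $\gamma<1$ the *return* of a path is $\sum_t\gamma^tR_{\pi_t\pi_{t+1}}$. The value $V(\mathbf P,R,\gamma)$ is the expected return from $s$. Since $s$ is visited by every path, the first cause of bias mentioned above plays no role.

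We call $R$ *$\gamma$-bounded* if every path in the graph, from any state, has return at most one. Rewards in $[0,1-\gamma]$ are an example. A state is a *cyclic branching state* if it lies on a cycle and has at least two successors.

### 2.2 Unbiased Estimators

We observe $n$ independent paths from $s$. Let $\mu_{ij}$ count the transitions $i\to j$, and let $K_i=\sum_j\mu_{ij}$. The probability of a sample depends only on $\mathcal S=(\mu_{ij})$. Given $\mathcal S$, the sample is therefore uniform over all vectors of $n$ paths with these counts.

MC is the average of the $n$ returns, and the MVU is its conditional expectation given $\mathcal S$ (Grünewälder and Obermayer, 2009). With the *discounted counts*

$$\mu^\gamma_{ij}=\mathbb E\Big[\sum_{\text{paths }\pi}\sum_t\gamma^t\,\mathbb 1\{\pi_t=i,\ \pi_{t+1}=j\}\ \Big|\ \mathcal S\Big]$$

the MVU can be written as

$$\bar V^{\rm MVU}_\gamma=\frac1n\sum_{i,j}\mu^\gamma_{ij}R_{ij}.$$

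Both estimators are unbiased, and for $\gamma$-bounded rewards both have variance at most $1/(4n)$.

### 2.3 Model Estimators and Statistical Risk

Fix $1/2\le\gamma_-\le\gamma_+\le1$ with $\gamma_-<1$, and put

$$\Gamma=[\gamma_-,\gamma_+]\setminus\{1\},\qquad \Delta=\frac{\gamma_+-\gamma_-}{1-\gamma_-}.$$

Thus $1-\Delta$ is the ratio of the shortest to the longest horizon $1/(1-\gamma)$. For example, the discounts $0.98$ and $0.99$ give $\Delta=1/2$.

**Definition 1 (Model Estimator).** A *model* is a transition matrix $\bar{\mathbf P}$ on the states of the MRP that has no additional connections. A *model estimator* is a possibly randomized rule that maps the graph, $\Gamma$ and the observed state sequences to a model. Its estimate for the reward $R$ and the discount $\gamma\in\Gamma$ is $\bar V=V(\bar{\mathbf P},R,\gamma)$. An *ensemble estimator* returns a probability distribution over models and averages their values.

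The condition on the connections is part of Grünewälder and Obermayer's definition of a Bellman estimator. As in their impossibility lemmas, only the transition probabilities are estimated. ML and its smoothed variants are model estimators. Bootstrap averages and posterior means under any prior on $\mathbf P$ are ensemble estimators.

The *worst-case bias* and the *worst-case error* are

$$\sup\big|\mathbb E[\bar V]-V\big|\qquad\text{and}\qquad\sup\big(\mathbb E[(\bar V-V)^2]\big)^{1/2}.$$

The suprema range over MRPs with at most $d$ cyclic branching states, over $\gamma\in\Gamma$ and over $\gamma$-bounded rewards. They stand outside the expectation, so the reward is never adapted to the sample. The worst-case error of MC is at most $1/(2\sqrt n)$ for every $d$.

## 3 Comparison of Estimator Classes: Theory

The argument runs as follows. In a Markov model the time spent in a loop is geometric, so the value at one discount determines the value at any other. This dependence is strictly concave, and it turns estimation noise into bias. Across many loops the noise averages out, but the bias does not. Hidden states allow other laws than the geometric one, yet a bounded number of them cannot make a long waiting time deterministic.

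### 3.1 A Lower Bound for All Models

Consider a state that loops with probability $p$ and pays a reward of one when it is left. Its value is

$$f_\gamma(p)=\frac{1-p}{1-\gamma p}.$$

Since $1/f_\gamma(p)=1+(1-\gamma)p/(1-p)$, for $\gamma_+<1$ we have

$$f_{\gamma_+}(p)=\varphi\big(f_{\gamma_-}(p)\big),\qquad\varphi(x)=\frac{x}{1-\Delta+\Delta x}.\tag{1}$$

The same identity holds for any estimate $\bar p\in[0,1]$. If $f_{\gamma_-}(\bar p)$ is unbiased and not constant, then Jensen's inequality makes $f_{\gamma_+}(\bar p)$ too small on average.

Now place $d$ such loops side by side. The *star* has the connections

$$s\to i,\qquad i\to i,\qquad i\to\text{terminal}\qquad(i=1,\dots,d).$$

Each loop is seen by about $n/d$ paths, which suggests a bias of order $\Delta d/n$ in every loop. A model is free, however, to move probability towards the loops that it happens to know well. The next theorem shows that neither this nor any other device helps.

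**Theorem 1.** *Let $0<\Delta\le1/2$ and $d,n\ge1$. For every ensemble estimator there are an MRP on the star, a discount $\gamma\in\{\gamma_-,\gamma_+\}$ and a $\gamma$-bounded reward such that*

$$\big|\mathbb E[\bar V]-V\big|\ \ge\ 10^{-6}\,\Delta\,\min\{1,d/n\}.$$

*In this MRP every loop is entered with probability at least $1/(3d)$, and all loop probabilities lie in $[\gamma_-^{3/2},\gamma_-^{1/2}]$.*

The bound is thus not caused by unusually rare states. Already for $d=1$ it shows that the bias due to the discount cannot decay exponentially, uniformly over a fixed compact set of parameters.

### 3.2 An Optimal Model

Normalizing a discounted occupation measure gives a Markov chain with that same occupation measure. This idea is classical for policies (Puterman, 1994, Section 6.9). We apply it to the discounted counts of the MVU. The *tuned model* is

$$\bar p_{ij}=\frac{\mu^{\gamma_+}_{ij}}{\sum_l\mu^{\gamma_+}_{il}},$$

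with arbitrary rows for unvisited states. It does not depend on the reward. At the discount $\gamma_+$ it reproduces the MVU, and the next theorem shows that it stays close to the MVU throughout $\Gamma$.

**Theorem 2.** *Let the MRP have at most $d$ cyclic branching states. For every sample, every $\gamma\in\Gamma$ and every $\gamma$-bounded reward, the tuned model satisfies*

$$\big|V(\bar{\mathbf P},R,\gamma)-\bar V^{\rm MVU}_\gamma\big|\ \le\ \tfrac92\,\Delta\,\min\{1,d/n\}.$$

Together the two theorems determine the minimax rates. We write $\asymp$ for equality up to universal constant factors.

**Corollary 1.** *For all $d,n\ge1$ and all $\Gamma$ as in Section 2.3,*

$$\inf\ \text{worst-case bias}\ \asymp\ \Delta\min\{1,d/n\},$$

$$\inf\ \text{worst-case error}\ \asymp\ n^{-1/2}+\Delta\min\{1,d/n\}.$$

*This holds whether the infimum is over model estimators or over ensemble estimators.*

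For an accuracy $\epsilon$ below a small constant times $\Delta$, the best reusable model therefore needs on the order of $\epsilon^{-2}+\Delta d/\epsilon$ paths. MC needs on the order of $\epsilon^{-2}$.

For $\gamma_+=1$ the tuned model is the ML model. Theorem 1 thus gives a precise sense in which the suggestion of Grünewälder and Obermayer is correct. If the horizon is unknown, no model or ensemble improves on the worst case of ML by more than a constant factor.

### 3.3 Models with Hidden States

One may try to escape Theorem 1 by giving the model a memory.

**Definition 2 ($k$-Model).** A *$k$-model* is a Markov chain on pairs $(i,j)$, where $i$ is a state of the MRP and $j\in\{1,\dots,k\}$ is hidden. The first coordinate starts in $s$ and follows connections of the MRP. Rewards depend on the first coordinate only.

On the star, this class contains all Markov models of order $k$. Memory does help eventually. If $k\ge\max_iK_i$, a $k$-model can use one hidden state per visit, replay the sample, and agree with MC for all rewards and discounts. For long horizons, however, the gain is at most polynomial in $k$.

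**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $d,n,k\ge1$ and $1/(1-\gamma_-)\ge40(k+1)$. Every estimator that returns an ensemble of $k$-models has worst-case bias at least*

$$c\,\frac{\Delta}{k}\,\min\Big\{1,\frac{d}{kn}\Big\}.$$

Again the proof uses only two discounts. For every fixed $k$ and long horizons, the rates of Corollary 1 remain optimal. To match MC for all $d$ and all horizons, a model needs at least on the order of $\Delta\sqrt n$ hidden states per state. This is so although the true process has no hidden state at all.

### 3.4 Summary of Theory Results

| Class | Best worst-case bias | Best worst-case error |
|---|---|---|
| All estimators (attained by MC and the MVU) | $0$ | $\asymp n^{-1/2}$ |
| Models and ensembles $^{(1)}$ | $\asymp\Delta\min\{1,d/n\}$ | $\asymp n^{-1/2}+\Delta\min\{1,d/n\}$ |
| Ensembles of $k$-models $^{(2)}$ | $\gtrsim\frac\Delta k\min\{1,\frac d{kn}\}$ | $\gtrsim n^{-1/2}+\frac\Delta k\min\{1,\frac d{kn}\}$ |

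*Table 1.* (1) Corollary 1. (2) Theorem 3, for horizons of at least $40(k+1)$.

## 4 Summary

The conflict between unbiasedness and the Bellman equation has a cost in risk. For reusable Markov models the cost is of order $\Delta\min\{1,d/n\}$. Averaging over models does not remove it, and for long horizons neither does a bounded hidden memory.

Several questions remain open. We have not determined the exact dependence on $k$, and we have not optimized the constants. The tuned model is defined through a conditional expectation, and we make no claim about the cost of computing it.

### 4.1 Discussion

**When does the cost arise?** It requires reuse across both rewards and discounts. If the discount is known, then $\Delta=0$ and the tuned model equals the MVU.

If instead the reward is known and two discounts are of interest, choose the model whose pair of values is closest, in Euclidean distance, to the pair of MC estimates. The true $\mathbf P$ is a candidate, so by the triangle inequality the error is at most $\sqrt{2/n}$ for every $d$.

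**Choosing an estimator.** In the worst case a reusable model is as good as MC, up to constants, precisely when $\Delta\min\{n,d\}=O(\sqrt n)$. Outside this range one should keep the paths, or fit a separate model for each discount.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ k$ | Numbers of paths, cyclic branching states and hidden states |
| $\Gamma,\ \Delta$ | Range of discounts and its relative width |
| $\mu_{ij},\ K_i,\ \mathcal S$ | Transition counts, visit counts, sufficient statistic |
| $\mu^\gamma_{ij}$ | Discounted counts |
| $w_i,\ p_i$ | Probabilities of $s\to i$ and $i\to i$ on the star |
| $\bar w_i,\ \bar p_i$ | The same probabilities in a model |
| $\Vert\cdot\Vert$ | The $\ell^1$ norm |

## Appendix B Proofs

An ensemble has the same bias as the randomized estimator that draws one of its members. In the lower bounds we may therefore assume that a single model is returned. It is a function of the sample and an independent random seed, and all pointwise inequalities below hold for each seed.

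On the star we use only *entry rewards* $\alpha_i$ on $s\to i$ and *exit rewards* $\rho_i$ on $i\to\text{terminal}$. A path with $T\ge1$ visits to $i$ has return $\alpha_i+\rho_i\gamma^T$. Both lower bounds average over a product prior, one coordinate at a time, as in Assouad's method (Tsybakov, 2009).

### B.1 Lower Bound for All Models (Theorem 1)

Write $\gamma=\gamma_-$ and define $\delta\in(0,1/2)$ by $\delta^2=\frac15\min\{1,d/n\}$.

**The family of MRPs.** Let $u(t)=(1-\gamma)/(1-\gamma^t)$. For $\sigma\in\{-1,0,1\}^d$ put

$$p_i=\gamma^{1+\sigma_i\delta},\qquad w_i=\frac{u(1+\sigma_i\delta)}{U},\qquad U=\sum_ju(1+\sigma_j\delta).$$

By Bernoulli's inequality $u(t)$ lies between $1$ and $1/t$. Hence $2/3\le u\le2$ on $[1/2,3/2]$, and $w_i\ge1/(3d)$.

A path that enters $i$ and loops $l$ times has probability $(1-\gamma)p_i^l/U$. The likelihood of a sample is therefore

$$L=(1-\gamma)^n\,U^{-n}\prod_ip_i^{\mu_{ii}}.$$

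Put $x_i=f_\gamma(p_i)$ and $\bar x_i=f_\gamma(\bar p_i)$. For each $\sigma$ we use three pairs of a reward and a discount. Let $B$ be the largest absolute bias over these finitely many cases.

**Step 1: a small bias forces accurate parameters.** Let $\theta=1-\Delta\ge1/2$, and let $a_i+b_ix$ be the tangent of $\varphi$ at $x_i$. Direct calculation gives

$$a_i=\Delta\varphi(x_i)^2\in[0,\tfrac12],\qquad b_i=\frac{\theta}{(\theta+\Delta x_i)^2}\in[0,2],$$

and, for $x\in[0,1]$,

$$a_i+b_ix-\varphi(x)=\frac{\theta\Delta\,(x-x_i)^2}{(\theta+\Delta x_i)^2(\theta+\Delta x)}\ \ge\ \frac\Delta2(x-x_i)^2.\tag{2}$$

Let $R^{(1)}$ have $\alpha_i=a_i/4$ and $\rho_i=b_i/(4\gamma_-)$. Let $R^{(2)}$ have $\alpha_i=0$ and $\rho_i=1$. These rewards are $\gamma_-$-bounded and $\gamma_+$-bounded respectively. By (1), every model satisfies

$$4V(\bar{\mathbf P},R^{(1)},\gamma_-)-\frac1{\gamma_+}V(\bar{\mathbf P},R^{(2)},\gamma_+)=\sum_i\bar w_i\big(a_i+b_i\bar x_i-\varphi(\bar x_i)\big).$$

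This expression vanishes for the true $\mathbf P$. For the estimated model its expectation is therefore at most $4B+2B$. With (2) we obtain

$$\mathbb E_\sigma\sum_i\bar w_i(\bar x_i-x_i)^2\le\frac{12B}{\Delta}.\tag{3}$$

The third reward, used at $\gamma_-$, has $\alpha_i=\mathbb 1\{\sigma_i=0\}$ and $\rho_i=0$. Since $w_i\ge1/(2d)$ when $\sigma_i=0$, it gives

$$\mathbb E_\sigma\sum_{i:\sigma_i=0}\bar w_i\ \ge\ \frac{|\{i:\sigma_i=0\}|}{2d}-B.\tag{4}$$

**Step 2: no sample singles out the middle parameter.** Fix $i$ and all other coordinates of $\sigma$. Index $U$, $L$ and $x_i$ by the value of $\sigma_i$. We have

$$\frac{u(1-\delta)+u(1+\delta)}2-1=(1-\gamma)\sum_{l\ge0}\gamma^l\big(\cosh(\delta l\ln\gamma)-1\big).$$

This is a power series in $\delta^2$ with nonnegative coefficients and no constant term. At $\delta=1/2$ it is at most $1/2$, so it is at most $2\delta^2$ for smaller $\delta$. As $U_0\ge2d/3$,

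$$\sqrt{U_-U_+}\le\tfrac12(U_-+U_+)\le U_0(1+3\delta^2/d).$$

The middle loop probability is the geometric mean of the other two. Hence, for every sample,

$$L_-+L_+\ge2\sqrt{L_-L_+}\ge2e^{-3n\delta^2/d}L_0\ge2e^{-3/5}L_0\ge L_0.\tag{5}$$

The three parameters are also well separated. Use $\ln(1/\gamma)\ge1-\gamma$ and $1-\gamma^{t+1}\le(t+1)(1-\gamma)$. For $t\in[1/2,3/2]$ they give

$$\frac{\mathrm d}{\mathrm dt}f_\gamma(\gamma^t)=\frac{(1-\gamma)\ln(1/\gamma)\,\gamma^t}{(1-\gamma^{t+1})^2}\ge\frac{\gamma^t}{(t+1)^2}\ge\frac1{18}.$$

Let $\eta=\delta/36$. Then $\bar x_i$ is at distance at least $\eta$ either from $x_{i,0}$ or from both $x_{i,-}$ and $x_{i,+}$. Together with (5), this gives

$$\sum_{\tau\in\{-,0,+\}}L_\tau\,\bar w_i(\bar x_i-x_{i,\tau})^2\ \ge\ \eta^2L_0\,\bar w_i.\tag{6}$$

Since (6) holds sample by sample, it does not matter how $\bar w_i$ depends on the data.

**Step 3: averaging.** Sum (6) over the samples, the other coordinates of $\sigma$ and $i$, and divide by $3^d$. The left side becomes the average over $\sigma$ of the left side of (3). The right side becomes $\eta^2$ times the average of the left side of (4). Therefore

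$$\frac{12B}\Delta\ge\eta^2\Big(\frac16-B\Big).$$

Either $B\ge1/12$, or $B\ge\Delta\eta^2/144=\Delta\min\{1,d/n\}/933120$. Both cases imply the theorem. ∎

### B.2 The Tuned Model (Theorem 2 and Corollary 1)

For a visited nonterminal state $i$ and $\gamma\le1$, write

$$\mu_{ij}^\gamma=A_i^\gamma\mu_{ij}+\xi^\gamma_{ij},\qquad A^\gamma_i=\frac1{K_i}\sum_j\mu^\gamma_{ij}>0.$$

The entries of the vector $\xi_i^\gamma=(\xi^\gamma_{ij})_j$ sum to zero.

**Lemma 1.** *Let $\gamma\in\Gamma$.*

1. *$\xi_i^\gamma=\xi_i^{\gamma_+}=0$ unless $i$ is a cyclic branching state.*
2. *$\|\xi_i^{\gamma_+}\|\le2A_i^{\gamma_+}$.*
3. *$0\le A_i^{\gamma_+}-A_i^\gamma\le\Delta$ and $\|\xi_i^{\gamma_+}-\xi_i^\gamma\|\le7\Delta$.*

*Proof.* We permute the excursions from $i$, a device familiar from Markov exchangeability (Diaconis and Freedman, 1980).

*Rearranging the sample.* Suppose that $m$ paths visit $i$. Cut each of them at its visits to $i$ into a *head*, some *loops* and a *tail*. The head may have length zero. Call the $K_i$ loops and tails *pieces*, and label them.

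Condition on the paths that avoid $i$, on the heads, and on the multiset of pieces. A sample is then obtained in three steps. Order the pieces so that a tail comes last, cut after each tail into $m$ *blocks*, and append the $l$th block to the $l$th head.

All these samples have the same counts, and each arises from equally many orders. We may thus take the order to be uniform. Equivalently, we choose a uniform cyclic order of the pieces and then a uniform tail to be last. Given the cyclic order, each block therefore receives a uniformly distributed head. If the piece $e$ starts at time $t_e$, it follows that

$$\mathbb E[\gamma^{t_e}]=h_\gamma\ \mathbb E\prod_{f\text{ before }e\text{ in its block}}\gamma^{|f|},\qquad h_\gamma=\frac1m\sum_{\text{heads}}\gamma^{|\text{head}|},$$

where $|\cdot|$ counts transitions.

*Marking the loops.* Mark each loop $f$ independently with probability $1-\gamma^{|f|}$. The expected product is the probability that no marked loop precedes $e$ in its block.

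Condition on the marks. Suppose that $r$ loops are marked, and call these loops and the tails *special*. There are $q=m+r$ special pieces. The event in question says that the special piece preceding $e$ in the cyclic order is a tail. For $q\ge2$ its probability is

- $m/q$ if $e$ is an unmarked loop,
- $m/(q-1)$ if $e$ is a marked loop,
- $(m-1)/(q-1)$ if $e$ is a tail.

For $q=1$ it is one. Write the probability as $m/q+\beta_e$. Then $\beta=0$ for $q=1$, and otherwise the three cases give

$$\beta_e=0,\qquad\beta_e=\frac{m}{q(q-1)},\qquad\beta_e=-\frac{r}{q(q-1)}.$$

Hence $\sum_e\beta_e=0$. Moreover $\|\beta\|\le\min\{1,2m/q\}$, because $2mr\le q(q-1)$ and $r\le q-1$.

Now average over the marks and the conditioning, given $\mathcal S$. This yields

$$A_i^\gamma=\mathbb E\Big[h_\gamma\frac mq\Big],\qquad\xi^\gamma_{ij}=\mathbb E\Big[h_\gamma\sum_{e\text{ begins with }i\to j}\beta_e\Big].\tag{7}$$

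The same formulas hold for $\gamma_+$, which proves part 2. If $i$ lies on no cycle, there are no loops and $\beta=0$. If $i$ has a single successor, the inner sum in (7) is zero. This proves part 1.

*Changing the discount.* For every integer $l\ge0$ the geometric sum formula gives $1-\gamma_+^l\ge(1-\Delta)(1-\gamma^l)$. Thus

$$0\le\gamma_+^l-\gamma^l\le\Delta(1-\gamma^l).\tag{8}$$

Both $A_i^\gamma$ and $h_\gamma$ are averages of powers of $\gamma$, with weights that do not depend on $\gamma$. So each increases by at most $\Delta$ when $\gamma$ is replaced by $\gamma_+$.

By (8), the marks for $\gamma_+$ can be obtained from those for $\gamma$ by deleting each mark independently with probability at most $\Delta$. Let $\beta'$ be the resulting vector, and let $J$ be the number of deleted marks.

If $q=1$, then $\beta=\beta'=0$. If $q\ge2$, then $\beta$ is the average of

$$(\mathbf 1_e-\mathbf 1_{e'})\,\mathbb 1\{e\text{ is a loop and }e'\text{ is a tail}\}$$

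over ordered pairs $(e,e')$ of distinct special pieces, where $\mathbf 1_e$ is a unit vector. The deletion removes a fraction $\nu\le2J/q$ of these pairs. Hence $\beta=(1-\nu)\beta'+\nu\beta''$ with $\|\beta''\|\le2$, and

$$\|\beta-\beta'\|\le3\nu\le6J/q.$$

Given the marks for $\gamma$, the mean of $J$ is at most $\Delta q$. So $\mathbb E\|\beta-\beta'\|\le6\Delta$, and (7) gives

$$\|\xi_i^{\gamma_+}-\xi_i^\gamma\|\le\mathbb E\big[(h_{\gamma_+}-h_\gamma)\|\beta\|+\|\beta-\beta'\|\big]\le7\Delta.\qquad∎$$

**Proof of Theorem 2.** Let $W$ be the value vector of the tuned model for $(R,\gamma)$, with $W=0$ on terminal states. Put $D_{ij}=R_{ij}+\gamma W_j-W_i$. Telescoping along each path and conditioning on $\mathcal S$ gives

$$\bar V_\gamma^{\rm MVU}-W_s=\frac1n\sum_i\sum_j\mu_{ij}^\gamma D_{ij}.\tag{9}$$

The Bellman equation of the tuned model says that $\sum_j\mu^{\gamma_+}_{ij}D_{ij}=0$. With $\lambda_i=A_i^\gamma/A_i^{\gamma_+}\le1$ we therefore have

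$$\sum_j\mu^\gamma_{ij}D_{ij}=\sum_j(\mu^\gamma_{ij}-\lambda_i\mu_{ij}^{\gamma_+})D_{ij}=\sum_j(\xi^\gamma_{ij}-\lambda_i\xi_{ij}^{\gamma_+})D_{ij}.$$

By Lemma 1, the vector $\xi_i^\gamma-\lambda_i\xi_i^{\gamma_+}$ vanishes for all but $d$ states. Its entries sum to zero, and its norm is at most

$$7\Delta+2(1-\lambda_i)A_i^{\gamma_+}\le9\Delta.$$

Each $R_{ij}+\gamma W_j$ is an average of returns and so lies in $[0,1]$. For fixed $i$ the $D_{ij}$ thus lie in an interval of length one. Each cyclic branching state contributes at most $9\Delta/2$ in absolute value, so (9) is at most $9\Delta d/(2n)$ in absolute value.

It remains to prove a bound that does not involve $d$. We show the bound $2\Delta$, which is trivial if $\Delta\ge1/2$. Otherwise $\gamma_+<1$. For any path, let $G_\gamma(t)$ be the return of its part from time $t$ on. Comparing the coefficients of the rewards shows

$$G_{\gamma_+}(0)-G_\gamma(0)=(\gamma_+-\gamma)\sum_{t\ge0}\gamma_+^t\,G_\gamma(t+1)\in\Big[0,\frac{\Delta}{1-\Delta}\Big]\subseteq[0,2\Delta].$$

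Passing from $\gamma_+$ to $\gamma$ thus lowers both the MVU and the value of the model by amounts in $[0,2\Delta]$. At $\gamma_+$ the two agree, by (9) and the Bellman equation. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, since the MVU is unbiased with variance at most $1/(4n)$.

The lower bound on the bias is Theorem 1. If $\Delta>1/2$, apply it to the discounts $\gamma_-$ and $(1+\gamma_-)/2$.

The error is at least the bias. It is also at least $1/(2(\sqrt n+1))$, for any estimator. To see this, let $s$ lead directly to two terminal states with rewards $0$ and $1$. The task is then to estimate a Bernoulli mean from $n$ trials, for which the minimax mean squared error is $1/(4(\sqrt n+1)^2)$ (Lehmann and Casella, 1998, Section 5.1). ∎

### B.3 Hidden States (Theorem 3)

Aldous and Shepp (1987) used a martingale to show that the absorption time of a continuous time chain with few states must fluctuate. We adapt their argument to discrete time and to discounting.

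**Lemma 2.** *Let $T\in\{1,2,\dots,\infty\}$ be the absorption time of a Markov chain with $k$ nonabsorbing states, started from any distribution on these states. Let $z\in(0,1)$ and $m=\mathbb E[z^T]$, where $z^\infty=0$. Then*

$$\mathbb V[z^T]\ \ge\ \frac{m^2}{k+1}\big(1-m-(k+1)(1-z)\big)_+^2.$$

*Proof.* Let $h(j)=\mathbb E_j[z^T]$, with $h=1$ after absorption, and let $H_t$ be the value of $h$ at time $t$. Put $H_{-1}=M_{-1}=m$ and $M_t=z^{\min\{t,T\}}H_t$ for $t\ge0$. Then $M$ is a bounded martingale with limit $z^T$, so

$$\mathbb V[z^T]=\mathbb E\sum_{t\ge0}(M_t-M_{t-1})^2.$$

On $\{T<\infty\}$ the running maximum of $H$ climbs from $m$ to $1$ in at most $k+1$ jumps. Suppose it jumps by $g$ at time $t$. Then $H_t-H_{t-1}\ge g$, and so $zH_t-H_{t-1}\ge g-(1-z)$. Consequently

$$|M_t-M_{t-1}|\ge z^T\big(g-(1-z)\big)_+.$$

By the Cauchy–Schwarz inequality, the sum of the squared increments is at least

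$$\frac{z^{2T}}{k+1}\big(1-m-(k+1)(1-z)\big)_+^2.$$

This also holds on $\{T=\infty\}$. Take expectations and use $\mathbb E[z^{2T}]\ge m^2$. ∎

From now on assume $\Delta>0$ and the horizon condition of Theorem 3, and put

$$\gamma=\gamma_-,\qquad\zeta=\min\{\Delta,\tfrac12\},\qquad\gamma'=\gamma^{1-\zeta},\qquad\kappa=\frac1{2000(k+1)}.$$

Bernoulli's inequality gives $1-\gamma'\ge(1-\zeta)(1-\gamma)\ge1-\gamma_+$. Hence $\gamma'\in\Gamma$.

**Lemma 3.** *For $T$ as in Lemma 2 and every $y\in(0,1]$,*

$$\zeta y^2+(1-\zeta)\,y\,\mathbb E[\gamma^T]-y^{1+\zeta}\,\mathbb E[(\gamma')^T]\ \ge\ \zeta\kappa\big(\tfrac56y^2-y^3\big).$$

*Proof.* For $Z\ge0$ the weighted inequality of arithmetic and geometric means gives $Z^{1-\zeta}\le(1-2\zeta)Z+2\zeta\sqrt Z$. Rearranged, this is the refined Young inequality of Kittaneh and Manasrah (2010):

$$\zeta+(1-\zeta)Z-Z^{1-\zeta}\ge\zeta(\sqrt Z-1)^2.$$

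Put $Z=\gamma^T/y$ and $z=\sqrt\gamma$, multiply by $y^2$ and take expectations. The left side of the lemma is then at least $\zeta y\,\mathbb E[(z^T-\sqrt y)^2]$. This settles the case $y\ge5/6$.

For $y<5/6$ it suffices to show, with $m=\mathbb E[z^T]$, that

$$\mathbb V[z^T]+(m-\sqrt y)^2\ge\kappa y.$$

This is clear if $|m-\sqrt y|\ge\sqrt y/25$. Otherwise $m\le0.95$ and $m^2\ge0.92\,y$. Since $(k+1)(1-z)\le1/40$, Lemma 2 gives

$$\mathbb V[z^T]\ge\frac{0.92\,y}{1600(k+1)}\ge\kappa y.\qquad∎$$

**Proof of Theorem 3.** The four powers of $y$ in Lemma 3 will become the likelihoods of four MRPs.

*The family of MRPs.* Add to the star a connection from $s$ to the terminal state, with reward zero. Let

$$v(\tau)=(1-\gamma)\sum_{l\ge1}\gamma^{\tau l},\qquad\lambda=\frac{\kappa}{50},\qquad\Lambda=\max\{d,n/\lambda\}.$$

The function $v$ is decreasing and $v(1)=\gamma$. As $\gamma\ge79/80$, we have

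$$0.49\le v(2)\le\tfrac12,\qquad v(3)\le\tfrac13,\qquad v(1)-v(1+\zeta)\le2\zeta.\tag{10}$$

The last bound follows from $v(1+\zeta)\ge\gamma^{1+\zeta}/(1+\zeta)\ge\gamma(1-2\zeta)$.

For $\boldsymbol\tau\in\{1,1+\zeta,2,3\}^d$ put

$$p_i=\gamma^{\tau_i},\qquad w_i=\frac{v(\tau_i)}U,\qquad U=\Lambda+\sum_jv(\tau_j)\in[\Lambda,2\Lambda].$$

The direct connection has probability $\Lambda/U$. A path with $l$ visits to $i$ has probability $(1-\gamma)\gamma^{\tau_il}/U$. Up to a factor that does not depend on $\boldsymbol\tau$, the likelihood of a sample is therefore

$$U^{-n}\prod_i\gamma^{\tau_iK_i}.\tag{11}$$

*An inequality for every estimator.* Suppose that the estimated $k$-model enters $i$ with probability $\bar w_i$ and then visits it $T_i$ times. The variable $T_i$ is an absorption time as in Lemma 2. Let $X_i$ and $Y_i$ be $\bar w_i$ times the model's expectation of $\gamma^{T_i}$ and of $(\gamma')^{T_i}$ respectively. Both are zero if $\bar w_i=0$.

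Fix $i$ and all other coordinates of $\boldsymbol\tau$. Index $U$ and $\mathbb E$ by the value of $\tau_i$, and put $\omega_\tau=(U_\tau/U_1)^n\le1$. Let $y=\gamma^{K_i}$. By (11), the likelihood for $\tau_i=\tau$, multiplied by $\omega_\tau$, equals $y^\tau$ times a factor that does not depend on $\tau$.

Multiply Lemma 3 by this factor and by $\bar w_i$, and sum over the samples. We obtain

$$\zeta\big(1-\tfrac56\kappa\big)\omega_2\,\mathbb E_2[\bar w_i]+\zeta\kappa\,\omega_3\,\mathbb E_3[\bar w_i]+(1-\zeta)\,\mathbb E_1[X_i]-\omega_{1+\zeta}\,\mathbb E_{1+\zeta}[Y_i]\ \ge\ 0.\tag{12}$$

*The true values violate it.* The true counterparts of the four expectations in (12) are

$$\frac{v(2)}{U_2},\qquad\frac{v(3)}{U_3},\qquad\frac{v(2)}{U_1},\qquad\frac{v(2)}{U_{1+\zeta}}.$$

Since $n/U_1\le\lambda$, Bernoulli's inequality gives

$$1-\lambda\big(v(1)-v(\tau)\big)\le\frac{U_1\omega_\tau}{U_\tau}=\Big(\frac{U_\tau}{U_1}\Big)^{n-1}\le1.$$

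Insert the true values into (12). By (10), the left side is then at most

$$\frac1{U_1}\Big(2\zeta\lambda\,v(2)-\zeta\kappa\big(\tfrac56(1-\lambda)v(2)-v(3)\big)\Big)\le\frac{\zeta\lambda-0.07\,\zeta\kappa}{U_1}\le-\frac{\zeta\kappa}{40\Lambda}.\tag{13}$$

*Conversion to a bias.* Average the left side of (12) over the other coordinates and sum over $i$. The result is four times the uniform average over $\boldsymbol\tau$ of

$$\mathbb E_{\boldsymbol\tau}\Big[\sum_i\alpha_i\bar w_i+\sum_i\rho_iX_i-\sum_i\rho_i'Y_i\Big].$$

Here $\alpha_i$, $\rho_i$ and $\rho_i'$ are the coefficients in (12) that belong to the actual value of $\tau_i$, and they are zero where (12) has no such term. They lie in $[0,1]$ and depend on $\boldsymbol\tau$ but not on the sample.

The three sums are value estimates for bounded rewards: entry rewards $\alpha_i$, exit rewards $\rho_i$ at discount $\gamma$, and exit rewards $\rho'_i$ at discount $\gamma'$. If $B$ is the worst-case bias, then replacing the estimates by the true values changes the result by at most $4\cdot3B$. Comparing (12) with (13) gives

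$$B\ \ge\ \frac{\zeta\kappa\,d}{480\,\Lambda}=\frac{\zeta\kappa}{480}\min\Big\{1,\frac{\kappa d}{50\,n}\Big\}.$$

Since $\zeta\ge\Delta/2$ and $\kappa\ge1/(4000k)$, the theorem follows. ∎
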